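\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\hat}{\widehat}
\newcommand{\ve}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\qqed}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf Learning the latent spatial matrix of a stationary spatio--temporal model from logarithmically many periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{stationary spatial dynamic panel data} model was proposed as a way to fit a $p$-dimensional time series from $T<p$ periods, even when its spatial matrix is latent. Its original theory covers only a known spatial matrix. We treat the latent case without sparsity, covariates or external instruments, using differences in persistence between the units. We assume that the model is uniformly stable, that the spatial coefficients have absolute row sums bounded by a constant less than one, and that the total influence of each unit is bounded. The errors are i.i.d.\ over time, have bounded variances and are uniformly non-collinear; their cross-sectional dependence is otherwise free. For $\log p\le T\le p$, a polynomial-time procedure estimates all the autoregressive coefficients at the rate $\sqrt{\log p/T}$. If these coefficients are drawn independently from a bounded density, it estimates each row of spatial coefficients with mean squared error of order $\sqrt{\log p/T}$. Both rates are minimax. The second does not improve when each unit has at most one neighbour, and in the worst case knowing the spatial matrix gains at most a factor $\sqrt{\log p}$. If all links have size at least $\beta$ and join units whose autoregressive coefficients differ by at least $\Delta$, the sample size needed to recover the network exactly has order $\log p/(\beta\Delta)^2$. Larger spatial coefficients are also covered, up to labels and scale and with a logarithmic loss, when the spatial filter and its inverse have bounded row and column sums.
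\end{abstract}

\section{Introduction}
Spatial dynamic panel data (SDPD) models describe how many units interact, both within a period and over time. The classic version of \cite{YJL} has scalar coefficients, and \cite{DPY} let the coefficients change with the unit. Parrella \cite{Par} constrained the latter model and obtained the \emph{stationary SDPD} model
\begin{equation}\label{sdpd}
[I-D(\boldsymbol\lambda_0)W]\,y_t=D(\boldsymbol\lambda_1)[I-D(\boldsymbol\lambda_0)W]\,y_{t-1}+\ve_t .
\end{equation}
Here $y_t\in\mathbb R^p$, the \emph{spatial matrix} $W$ has zero diagonal, and $D(\boldsymbol\lambda_0)$ and $D(\boldsymbol\lambda_1)$ are diagonal matrices of spatial and autoregressive coefficients. The errors may be correlated across units.

The most far-reaching proposal in \cite{Par} is to regard $W$ as latent. Model (\ref{sdpd}) would then replace a vector autoregression (VAR) and remain estimable when $p$ exceeds the sample size $T$. The evidence given there is a simulation in which a sample correlation matrix stands in for $W$; the theorems take $W$ as known. With $W$ latent, the model has as many coefficients as an unrestricted VAR, and the contemporaneous regressors are endogenous. It is therefore unclear whether $W$ can be learned from a short panel at all.

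Existing methods for unknown spatial weights use further information. Exogenous covariates or instruments are used in \cite{AB,LS,dPRS}, and observed distances in \cite{GQZ}. The Yule--Walker methods of \cite{GMWY,MGW,RW} need no covariates, but they assume banded or sparse coefficients, together with rank or restricted eigenvalue conditions on autocovariance matrices. Restricted eigenvalue conditions degenerate in model (\ref{sdpd}) as $p$ grows (Remark 2). Separating mixed signals by their different autocorrelations is the principle of second-order blind source separation \cite{TLSH,MS}, whose standard algorithms invert the sample covariance matrix and so need $T>p$. We are not aware of an earlier consistent estimator of a dense latent $W$ in (\ref{sdpd}) with $T<p$.

This paper shows that the proposal of \cite{Par} can be carried out when $T$ is only large compared with $\log p$, and it finds the best possible accuracy. The main assumptions are stability, bounded row and column sums of the kind usual in spatial econometrics, and errors that have bounded variances and are not nearly collinear.

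First, we estimate every entry of the VAR matrix at the rate $\sqrt{\log p/T}$. The estimator uses instruments equal to $\pm1$, constructed sequentially from the series itself. The entrywise bound of \cite{HLL} for Gaussian VARs contains the largest absolute row sum of the inverse covariance matrix, which can diverge when the errors are cross-correlated. Our bound has no such factor and needs only two moments.

Second, we recover the spatial coefficients from this estimate when their absolute row sums are at most $r<1$. A link is estimated as if it were observed with noise inversely proportional to the difference in persistence between the two units it joins. No separation between unlinked units is required. When the autoregressive coefficients are independent draws from a bounded density, as in the simulations of \cite{Par}, each row has mean squared error of order $\sqrt{\log p/T}$ for $\log p\le T\le p$. We prove that this rate is minimax, and that a known $W$ still leaves a worst-case error of order at least $T^{-1/2}$.

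Last, we treat two further cases. If links, and the differences in persistence across links, are bounded away from zero, the network is recovered exactly and each unit's parameters are estimated at the rate $T^{-1/2}$. If the row sums are bounded but may exceed one, the model is still estimated consistently up to labels and scale.

Section \ref{model} studies identification, and section \ref{proc} gives the estimator. Section \ref{theory} states the assumptions and the upper and lower bounds. Proofs are collected in the Appendix. The results are theoretical, and we report no simulations.

\section{The stationary SDPD model with a latent spatial matrix}\label{model}
We observe $y_1,\dots,y_T$ from the zero-mean stationary solution of (\ref{sdpd}), with $p,T\ge2$, and put $n=T-1$. The spatial parameters enter only through $B=D(\boldsymbol\lambda_0)W$, so $B$ is the object to estimate. Write $\Lambda=D(\boldsymbol\lambda_1)=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, $S=I-B$ and $G=S^{-1}$. The model and its reduced form are
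\begin{equation}\label{struct}
Sy_t=\Lambda Sy_{t-1}+\ve_t,
\end{equation}
\begin{equation}\label{var}
y_t=Ay_{t-1}+\ve_t^*,\qquad A=G\Lambda S,\qquad \ve_t^*=G\ve_t .
\end{equation}
The $i$-th rows of $A$, $B$ and $S$, written as column vectors, are $a_i$, $b_i$ and $s_i$, with entries $a_{ij}$, $b_{ij}$ and $s_{ij}$. The unit vectors are $e_i$. Absolute values and inequalities of arrays are entrywise, and row and column sums always refer to absolute values. We set
\[
\delta_{ij}=|\lambda_i-\lambda_j|,
\]
and a ratio with denominator $\delta_{ij}=0$ is read as $+\infty$.

\subsection{Identification of the parameters}
The process determines $A$, and $s_i$ is a left eigenvector of $A$ with eigenvalue $\lambda_i$. It remains to decide which eigenvector belongs to which unit.

\begin{theorem}\label{ident}
Consider all representations (\ref{struct}) of a given stationary process in which $\max_i|\lambda_i|<1$, the matrix $B$ has zero diagonal and row sums less than one, and the errors are i.i.d.\ with mean zero and a nonsingular covariance matrix.
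\begin{enumerate}
\item All the representations have the same $\Lambda$, in the same order.
\item Two of them have the same row $b_i$ if they agree on the entries $b_{ij}$ with $\lambda_j=\lambda_i$. The row $b_i$ is the same in all of them if and only if $\lambda_j\ne\lambda_i$ for every $j\ne i$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 1:} The bound on the row sums is sharp. The matrix $S=\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$ with coefficients $(\lambda_1,\lambda_2)$ gives the same $A$ as $S^\top$ with $(\lambda_2,\lambda_1)$. Section \ref{large} shows what can be estimated beyond this bound.

\medskip\noindent\textbf{Remark 2:} Identification says little about estimation when $p$ is large. Let $\Sigma_h=Ey_ty_{t-h}^\top$. The Yule--Walker equation of unit $i$ is $s_i^\top(\Sigma_1-\lambda_i\Sigma_0)=0$, and any other row satisfies $s_j^\top(\Sigma_1-\lambda_i\Sigma_0)=(\lambda_j-\lambda_i)s_j^\top\Sigma_0$. For most $i$ there is a $j\neq i$ with $\delta_{ij}=O(1/p)$. The equation therefore has other approximate solutions, and they are sparse whenever $B$ is sparse. The estimator must choose among solutions that this equation cannot distinguish.

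\section{Estimation procedure}\label{proc}
The procedure has a resolution $\gamma\in(0,1]$, with default value
\[
\gamma_T=\min\big\{1,\sqrt{3\log(p\vee T)/n}\big\}.
\]
It also uses constants $\alpha$, $C_2$ and $M$. They are specified in the Appendix and depend only on the bounds in assumptions A1--A4 below, which we treat as known. Let $\mathcal G=\gamma\mathbb Z\cap[-1,1]$ and $\cX_i=\{x\in\mathbb R^p:x_i=0,\ \|x\|_1\le r\}$, where $r<1$ is the bound on the row sums of $B$.

\begin{enumerate}
\item \emph{Instruments.} Put $u_t=\tanh(\gamma y_t)$, entrywise. For each $j=1,\dots,p$ separately, start with vectors of ones $\pi_0^+,\pi_0^-\in\mathbb R^p$. For $t=1,\dots,n$, compute
\begin{equation}\label{signs}
\xi_{jt}=\mathrm{sign}\{(\pi_{t-1}^+-\pi_{t-1}^-)^\top u_t\},\quad
g_t=\frac{\alpha\gamma e_j-\xi_{jt}u_t}{4},\quad
\pi_{lt}^\pm=\pi_{l,t-1}^\pm(1\pm g_{lt}),
\end{equation}
where $l=1,\dots,p$ and $\mathrm{sign}(0)=1$.

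\item \emph{Reduced form.} Let $\hat A$ have entries
\[
\hat a_{ij}=\frac1{n\alpha\gamma}\sum_{t=1}^n\xi_{jt}\,u_{i,t+1}.
\]

\item \emph{Autoregressive coefficients.} For each unit $i$, let $R_i(x,\lambda)=\|(e_i-x)^\top(\hat A-\lambda I)\|_\infty$, and let $\hat\lambda_i$ minimize $\min_{x\in\cX_i}R_i(x,\lambda)$ over $\lambda\in\mathcal G$.

\item \emph{Spatial coefficients.} For each unit $i$, put
\[
\cF_i=\{x\in\cX_i:R_i(x,\hat\lambda_i)\le C_2\gamma\},\qquad
h_j=\frac{\gamma}{\gamma+|\hat\lambda_i-\hat\lambda_j|}.
\]
Let $H_h(z)$ be Huber's function, equal to $z^2$ for $|z|\le h$ and to $2h|z|-h^2$ otherwise. Starting from $x^{(0)}=0$, iterate
\begin{equation}\label{iter}
x^{(m+1)}\in\arg\min_{x\in\cF_i}\ \sum_{j:\ |x_j^{(m)}|\le Mh_j}H_{h_j}(x_j).
\end{equation}
The estimate $\hat b_i$ is the result of $\lceil2\log_2(2/\gamma)\rceil$ iterations. If $\cF_i$ is empty, set $\hat b_i=0$.
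\end{enumerate}

Steps 1 and 2 take $O(p^2T)$ operations. For each unit, step 3 solves $O(1/\gamma)$ linear programs and step 4 solves $O(\log(2/\gamma))$ convex quadratic programs. Throughout the paper we treat convex programs as solved exactly.

\medskip\noindent\textbf{Remark 3:} The sign $\xi_{jt}$ uses only data up to time $t$, so it is uncorrelated with $\ve_{t+1}$. Rule (\ref{signs}) makes it correlated in the sample with series $j$ and almost uncorrelated with every other series, without estimating an inverse covariance matrix. In step 4, $h_j$ measures how poorly the data determine $b_{ij}$. An entry is shrunk towards zero unless it clearly exceeds that level.

Several ingredients are borrowed. Approximate balancing in the maximum norm comes from debiased regression \cite{JM}, and predictable weights for dependent data appear in \cite{DMST,DJM}. Sign instruments for a scalar autoregression are used in \cite{SS}. Rule (\ref{signs}) combines the balancing strategies of \cite{Bla,Spe} with the product weights of \cite{CMS}, and the smooth truncation is in the spirit of \cite{Cat}. The set $\cF_i$ is a constraint of Dantzig type \cite{CT}, and (\ref{iter}) is a multi-stage convex relaxation \cite{Zha}.

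\section{Theoretical results}\label{theory}
We use the following assumptions.
\begin{itemize}
\item[A1)] $|\lambda_i|\le\rho$ for all $i$, where $0<\rho<1$.
\item[A2)] $B$ has zero diagonal and row sums at most $r<1$. The matrix $N=(I-|B|)^{-1}$ has column sums at most $K$. We take $K\ge1/(1-r)$.
\item[A3)] The vectors $\ve_t$ are i.i.d., with $E\ve_t=0$ and $E\ve_{it}^2\le\sigma^2$ for all $i$.
\item[A4)] $E|v^\top\ve_t|\ge\kappa\|v\|_\infty$ for all $v\in\mathbb R^p$, where $\kappa>0$.
\end{itemize}

The row condition in A2 holds when $W$ is row-normalized in $L_1$ and the entries of $\boldsymbol\lambda_0$ lie in $[-r,r]$. The column condition bounds the total influence of a unit. For $B\ge0$ it is the usual requirement that $S^{-1}$ have bounded column sums (see \cite{KP}), and it holds with $K=1/(1-r)$ if the column sums of $B$ are also at most $r$. Every off-diagonal entry of $B$ may be nonzero. Assumption A4 says that no error is close to a linear combination of the others. For Gaussian errors it holds if the smallest eigenvalue of $\mathrm{var}(\ve_t)$ is at least $\pi\kappa^2/2$. The largest eigenvalue may be of order $p$, so common shocks are allowed.

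Below, $c$ and $C$ are positive constants that depend only on the constants in the assumptions in force. The first result holds for a general VAR.

\begin{theorem}\label{entry}
Let $y_t=Ay_{t-1}+\ve_t^*$ be stationary, with i.i.d.\ zero-mean errors. Suppose that, for some $L\ge1$, $\rho\in(0,1)$ and $\alpha\in(0,1]$, the row sums of $A^h$ are at most $L\rho^h$ for all $h\ge0$, and
\[
\max_iE(\ve_{it}^*)^2\le L,\qquad E|v^\top\ve_t^*|\ge2\alpha\|v\|_\infty\quad\text{for all }v .
\]
There is $C_1=C_1(L,\rho,\alpha)$ such that, for every $\gamma\in(0,1]$, with probability at least $1-5p^2e^{-n\gamma^2}$,
\begin{equation}\label{event}
\max_{i,j}|\hat a_{ij}-a_{ij}|\le C_1\gamma .
\end{equation}
\end{theorem}

Bound (\ref{event}) allows the operator norm of $\hat A-A$ to diverge, while neighbouring eigenvalues of $A$ may be arbitrarily close. Classical eigenvector perturbation bounds are then of no use. The next theorem shows that (\ref{event}) is nevertheless enough.

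\begin{theorem}\label{oracle}
Under A1--A4, for every $\gamma\in(0,1]$, with probability at least $1-5p^2e^{-n\gamma^2}$, all units $i$ satisfy
\begin{equation}\label{orac}
|\hat\lambda_i-\lambda_i|\le C\gamma,\qquad
\|\hat b_i-b_i\|_2^2\le C\gamma^2+C\sum_{j\ne i}\min\Big\{b_{ij}^2,\frac{\gamma^2}{\delta_{ij}^2}\Big\}.
\end{equation}
\end{theorem}

The sum is the ideal risk, in the sense of \cite{DJ}, for observing each $b_{ij}$ with noise level $\gamma/\delta_{ij}$. A pair with $b_{ij}=0$ contributes nothing, even if $\lambda_i=\lambda_j$. The bound for $\hat\lambda_i$ needs no separation at all.

\subsection{Minimax rates in high dimension}
Suppose now that the autoregressive coefficients are random, that $B$ is fixed, and that A1--A4 hold conditionally on $\Lambda$. We add one assumption.
\begin{itemize}
\item[A5)] $P(\delta_{ij}\le z)\le Fz$ for all $z>0$ and $i\ne j$.
\end{itemize}
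It holds for independent coefficients with densities bounded by $F/2$. Put
\[
\tau=\min\big\{1,\sqrt{\log(p\vee T)/T}\big\}.
\]

\begin{theorem}\label{upper}
Under A1--A5 and with $\gamma=\gamma_T$,
\[
E\max_i|\hat\lambda_i-\lambda_i|\le C\tau,\qquad \max_iE\|\hat b_i-b_i\|_2^2\le C\tau ,
\]
where the expectations are over both $\Lambda$ and the data.
\end{theorem}

For the lower bounds, take $|\lambda_i|\le1/2$ for all $i$ and a vector $x$ with $x_1=0$. Let $P_x$ be the law of the sample when
\begin{equation}\label{sub}
B=e_1x^\top,\qquad \ve_t=S\zeta_t,\qquad \zeta_t\ \text{i.i.d.\ standard normal in }\mathbb R^p .
\end{equation}
If $\|x\|_1\le1/2$, this model satisfies A1--A4 with $\rho=r=\kappa=1/2$ and $K=\sigma^2=2$.

\begin{theorem}\label{lower}
In model (\ref{sub}), the following bounds hold for all estimators, with an absolute constant $c>0$. Except in (iii), the estimator may use the true $\Lambda$.
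\begin{itemize}
\item[(i)] For every fixed $\Lambda$ and every $x^*$ with $x_1^*=0$,
\[
\sup_{|x|\le|x^*|}E_x\|\hat b_1-x\|_2^2\ge c\sum_{j\ne1}\min\Big\{(x_j^*)^2,\frac1{T\delta_{1j}^2}\Big\}.
\]
\item[(ii)] Let the $\lambda_i$ be independent and uniform on $[-1/2,1/2]$. The maximum of $E_x\|\hat b_1-x\|_2^2$ over $x=\pm e_2/2$ is at least $cT^{-1/2}$. If $T\le p$, its maximum over $x=\pm e_j/2$, $2\le j\le p$, is at least $c\tau$.
\item[(iii)] With $\Lambda$ as in (ii), $x=0$ and $T\le p$, we have $E\max_i|\hat\lambda_i-\lambda_i|\ge c\tau$.
\item[(iv)] Let $p\ge3$, $\beta,\Delta\in(0,1/2]$, $\lambda_1=0$ and $\lambda_2=\dots=\lambda_p=\Delta$. For some $x=\beta e_j$, the support of $b_1$ is estimated incorrectly with probability at least
$1-(2T\beta^2\Delta^2+\log2)/\log(p-1)$.
\end{itemize}
\end{theorem}

Thus, for $T\le p$ and any class A1--A5 whose constants admit the models in (ii) and (iii), both rates in Theorem \ref{upper} are minimax. In this range, uniformly consistent estimation is possible if and only if $T/\log p\to\infty$. The lower bound in (ii) uses a single link, so sparsity does not improve the rate. Part (i) shows that the sum in (\ref{orac}) has the right form for each configuration of coefficients, up to the logarithm in $\gamma_T$.

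\medskip\noindent\textbf{Remark 4:} In the first bound of (ii), the matrix $W$ can be taken as known, and only one entry of $\boldsymbol\lambda_0$ is unknown. Its mean squared error is still at least $cT^{-1/2}$, because two linked units have almost equal persistence with probability of that order. Root-$T$ statements about $\boldsymbol\lambda_0$ therefore cannot be uniform without a separation condition. This is consistent with Table 1 of \cite{Par}. For the four-neighbour matrix and $p=500$, raising $T$ from 50 to 1000 divides the squared error by about 25 for $\boldsymbol\lambda_1$, but only by about 3.7 for $\boldsymbol\lambda_0$.

\medskip\noindent\textbf{Remark 5:} A bound on the $L_2$ norms of the rows of $B$ cannot replace the $L_1$ bound. Take $x_j^*=1/(2\sqrt{p-1})$ for $j\ne1$ in (i). All the models considered have $\|b_1\|_2\le1/2$, yet the risk is at least $c/4$ whenever $T\le p$, whatever the coefficients $\lambda_i\in[-1/2,1/2]$. So the form (\ref{sdpd}) alone does not remove the curse of dimensionality when $W$ is latent.

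\subsection{Exact recovery of a sparse network}
Suppose that, for given $\beta,\Delta\in(0,1/2]$,
\begin{equation}\label{sep}
b_{ij}\ne0\quad\Longrightarrow\quad |b_{ij}|\ge\beta\ \text{ and }\ \delta_{ij}\ge\Delta .
\end{equation}
Choose any $x\in\cF_i$ that vanishes on $\{j:|\hat\lambda_i-\hat\lambda_j|<\Delta/2\}$, or $x=0$ if there is none. Estimate the neighbours $J_i=\{j:b_{ij}\ne0\}$ by $\hat J_i=\{j:|x_j|>\beta/2\}$.

The coefficients can then be refitted locally. Let $\hat V_i$ contain $i$ and the units reached from it by at most $k$ estimated links. Let $(\tilde b_i,\tilde\lambda_i)$ minimize
\begin{equation}\label{refit}
\max_{j\in\hat V_i}\Big|\frac1{n\alpha}\sum_{t=1}^n\xi_{jt}(e_i-x)^\top(y_{t+1}-\lambda y_t)\Big|
\end{equation}
over $|\lambda|\le1$ and the vectors $x\in\cX_i$ supported on $\hat J_i$.

\begin{theorem}\label{exact}
Assume A1--A4 and (\ref{sep}).
\begin{itemize}
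\item[(i)] There is $c>0$, not depending on $\beta$ or $\Delta$, such that for $\gamma\le c\beta\Delta$ we have $\hat J_i=J_i$ for all $i$ with probability at least $1-5p^2e^{-n\gamma^2}$. With $\gamma=c\beta\Delta$, this probability is at least $1-1/p$ once $T\ge C\log p/(\beta\Delta)^2$.
\item[(ii)] Let $\beta$ and $\Delta$ be fixed, $T/\log p\to\infty$ and $\gamma=\gamma_T$. For a large enough constant $k$ and each unit $i$,
\[
\|\tilde b_i-b_i\|_1+|\tilde\lambda_i-\lambda_i|=O_p(T^{-1/2}).
\]
\end{itemize}
\end{theorem}

The sample size in (i) has the optimal order, by Theorem \ref{lower}(iv). If $W$ is nonnegative with rows summing to one, then $\lambda_{0i}=\sum_jb_{ij}$, and the $i$-th row of $W$ is $b_i/\lambda_{0i}$ when $b_i\ne0$. Part (ii) then gives these quantities the dimension-free rate sought in \cite{Par}, although $W$ is latent.

\subsection{Large spatial coefficients}\label{large}
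Spatial coefficients outside $[-1,1]$ are allowed in \cite{Par}. By Remark 1, the rows of $S$ can then no longer be assigned to units. We rescale them to unit length and replace A2 by the following assumption on model (\ref{struct}).
\begin{itemize}
\item[A2$'$)] $S$ is invertible, $\|s_i\|_2=1$ for all $i$, and the row and column sums of $S$ and $S^{-1}$ are at most $K$.
\end{itemize}
This covers the VAR matrices that are diagonalizable over the reals with an eigenvector matrix that is well conditioned in these norms.

For constants $k_1<k_3$ given in the proof, use the convex sets
\[
\cC(\lambda,k)=\{x:\|x\|_2\le1,\ \|x\|_1\le K,\ \|x^\top(\hat A-\lambda I)\|_\infty\le k\gamma\}.
\]
Accept a pair $(j,\lambda)$, with $\lambda\in\mathcal G$, if some $x\in\cC(\lambda,k_1)$ has $x_j\ge1/K$. For each accepted pair, take as a candidate a maximizer of $x_j$ over $\cC(\lambda,k_3)$. Put $d_\pm(x,x')=\min\{\|x-x'\|_2,\|x+x'\|_2\}$. Scan the candidates, and retain each one whose distance $d_\pm$ from all those already retained exceeds $1/(2K)$. Truncate the list, or pad it with zeros, to obtain $\hat s_1,\dots,\hat s_p$. Generating candidates by convex programs and then pruning them follows the pattern of \cite{SWW}.

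\begin{theorem}\label{general}
Under A1, A2$\,'$ and A3--A5, with $S$ fixed and $\gamma=\gamma_T$,
\[
E\min_{\varphi}\frac1p\sum_{i=1}^pd_\pm(\hat s_{\varphi(i)},s_i)^2\le C\tau\log(2/\tau),
\]
where the minimum is over the permutations of $\{1,\dots,p\}$.
\end{theorem}

Hence $T/\log p\to\infty$ still suffices for consistency in this average loss. We do not know whether the factor $\log(2/\tau)$ is necessary.

\appendix
\section{Appendix}
Under A2, the matrix $N=\sum_{h\ge0}|B|^h$ has row and column sums at most $K$, and $|S|\le N$, $|G|\le N$. By interpolation, $N$, $S$, $G$ and their transposes have norm at most $K$ on $\ell_q$ for every $1\le q\le\infty$. The same is true of $S$ and $G$ under A2$'$.

In either case, A1, A3 and A4 imply that the row sums of $A^h=G\Lambda^hS$ are at most $K^2\rho^h$, that $E(\ve_{it}^*)^2\le K^2\sigma^2$, and that
\[
E|v^\top\ve_t^*|\ge\kappa\|G^\top v\|_\infty\ge\kappa\|v\|_\infty/K .
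\]
So the hypotheses of Theorem \ref{entry} hold with $L=K^2\max(1,\sigma^2)$ and $\alpha=\min\{1,\kappa/(2K)\}$. This is the value of $\alpha$ used in the procedure.

\begin{lemma}\label{trunc}
Under the hypotheses of Theorem \ref{entry}, let $w\ge0$ with $\|w\|_1\le L$, and put
\[
Q(w)=\sum_{t=0}^n\min\Big\{1,\gamma^2\sum_lw_ly_{lt}^2\Big\}.
\]
Then $P\{Q(w)>Cn\gamma^2\}\le e^{-n\gamma^2}$.
\end{lemma}
\textbf{Proof.} Put $v_0=y_0$ and $v_s=\ve_s^*$ for $s\ge1$. These vectors are independent, and $y_t=\sum_{s=0}^tA^{t-s}v_s$. Minkowski's inequality gives $Ey_{l0}^2\le C$, and then $E(A^hv_s)_l^2\le C\rho^{2h}$. Hence the independent variables
\[
Z_s=(1-\rho^{1/2})^{-1}\sum_{h\ge0}\rho^{-h}\sum_lw_l(A^hv_s)_l^2
\]
have $EZ_s\le C$. The Cauchy--Schwarz inequality with weights $\rho^{h/2}$ gives
\[
\sum_lw_ly_{lt}^2\le\sum_{s=0}^t\rho^{(t-s)/2}Z_s .
\]
The function $\min(1,\cdot)$ is subadditive on $[0,\infty)$. Also $\sum_{h\ge0}\min(1,\rho^{h/2}z)\le C'\log(1+z)$ for all $z\ge0$, with $C'=C'(\rho)$. Therefore $Q(w)\le C'\sum_{s=0}^n\log(1+\gamma^2Z_s)$, and
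\[
Ee^{Q(w)/C'}\le\prod_{s=0}^n(1+\gamma^2EZ_s)\le e^{Cn\gamma^2}.
\]
Markov's inequality completes the proof. \qqed

\begin{lemma}\label{stab}
Assume A2. Let $x\in\cX_i$, $\lambda\in\mathbb R$, $d=x-b_i$ and $\omega=\|(e_i-x)^\top(A-\lambda I)\|_\infty$. Then $|\lambda-\lambda_i|\le K^2\omega$ and, for every $1\le q\le\infty$,
\[
\|d\|_q\le C\,\big\|\big(\min\{|d_j|,\omega/\delta_{ij}\}\big)_{j=1}^p\big\|_q .
\]
\end{lemma}
\textbf{Proof.} Put $z=G^\top d$, so that $(e_i-x)^\top G=(e_i-z)^\top$. Since $AG=G\Lambda$ and the column sums of $G$ are at most $K$,
\begin{equation}\label{coord}
|(e_i-z)_j|\,|\lambda_j-\lambda|\le K\omega,\qquad |(e_i-z)_j|\le K\qquad\text{for all }j .
\end{equation}
The vector $f=Ge_i$ satisfies $f=e_i+Bf$. For $j\ne i$ this gives $|f_j|\le r\|f\|_\infty$. Hence $\|f\|_\infty=|f_i|$, and $1\le(1+r^2)|f_i|$ because $b_{ii}=0$. It follows that
\[
|1-z_i|=|(e_i-x)^\top f|\ge(1-r^2)|f_i|\ge\frac{1-r^2}{1+r^2}\ge1-r\ge1/K .
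\]
With (\ref{coord}), this proves $|\lambda-\lambda_i|\le K^2\omega$.

For $j\ne i$, (\ref{coord}) now yields $|z_j|\delta_{ij}\le(K+K^3)\omega$. On the other hand, $z=d+B^\top z$. Put $v_j=\min\{|d_j|,(K+K^3)\omega/\delta_{ij}\}$. Whichever term attains this minimum, we have
\[
|z_j|\le v_j+(|B|^\top|z|)_j\qquad\text{for all }j .
\]
Iterating gives $|z|\le N^\top v$. Since $d=S^\top z$, we conclude that $\|d\|_q\le K^2\|v\|_q$. \qqed

\begin{lemma}\label{kl}
In model (\ref{sub}) with fixed $\Lambda$, the Kullback--Leibler divergence satisfies
\[
\KL(P_x,P_{x'})\le2T\sum_j\delta_{1j}^2(x_j-x_j')^2 .
\]
\end{lemma}
\textbf{Proof.} Here $G=I+B$, $A=\Lambda+e_1x^\top(\Lambda-\lambda_1I)$ and $\ve_t^*=\zeta_t$. Coordinates $2,\dots,p$ are independent AR(1) processes with variances at most $4/3$, and their law does not depend on $x$. Revealing their whole trajectories can only increase the divergence.

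Put $f_t=\sum_j(\lambda_j-\lambda_1)x_jy_{jt}$, and define $f_t'$ in the same way from $x'$. Given those trajectories, $y_{11}$ is normal with mean $\sum_{h\ge0}\lambda_1^hf_{-h}$ and variance $(1-\lambda_1^2)^{-1}$, and $y_{1t}=\lambda_1y_{1,t-1}+f_{t-1}+\zeta_{1t}$. The chain rule and Minkowski's inequality bound the divergence by
\[
\frac12\Big\{\frac{1-\lambda_1^2}{(1-|\lambda_1|)^2}+T-1\Big\}E(f_0-f_0')^2\le\frac{T+2}2\cdot\frac43\sum_j\delta_{1j}^2(x_j-x_j')^2 .
\]
This is at most the stated bound. \qqed

\noindent\textbf{Proof of Theorem \ref{ident}.}
Two representations $(B,\Lambda)$ and $(B',\Lambda')$ share the matrix $A=\Sigma_1\Sigma_0^{-1}$, and both satisfy A2 for some $r$ and $K$. Apply Lemma \ref{stab} with $x=b_i'$ and $\lambda=\lambda_i'$, for which $\omega=0$. It gives $\lambda_i'=\lambda_i$. It also gives $b_i'=b_i$ if the two rows agree wherever $\delta_{ij}=0$, and this is automatic when $\lambda_i$ is not repeated.

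Conversely, let $\lambda_j=\lambda_i$ for some $j\ne i$. Replace $s_i$ by $(s_i+ts_j)/(1+ts_{ji})$, with $t\ne0$ small. The new matrix $S'$ has unit diagonal, off-diagonal row sums less than one, and a different $i$-th row. It satisfies $S'A=\Lambda S'$, so it represents the same process with errors $S'G\ve_t$. \qqed

\noindent\textbf{Proof of Theorem \ref{entry}.}
Write $E_t$ for expectation given the process up to time $t$, and put
\[
m_t=Ay_{t-1},\qquad q_{it}=\min\Big\{1,\gamma^2\sum_l|a_{il}|y_{l,t-1}^2\Big\}.
\]
Apply Lemma \ref{trunc} with $w=e_i$ and $w=|a_i|$. Outside an event of probability $2pe^{-n\gamma^2}$,
\begin{equation}\label{sums}
\sum_{t=1}^nu_{it}^2\le Cn\gamma^2,\qquad\sum_{t=1}^{n+1}q_{it}\le Cn\gamma^2\qquad\text{for all }i .
\end{equation}
We shall use the inequality $m_{it}^2\le L\sum_l|a_{il}|y_{l,t-1}^2$ and the Taylor expansion
\begin{equation}\label{taylor}
u_{it}=\tanh(\gamma m_{it})+\gamma\{1-\tanh^2(\gamma m_{it})\}\ve_{it}^*+\eta_{it},\qquad E_{t-1}|\eta_{it}|\le L\gamma^2 .
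\end{equation}

\emph{Balance of the instruments.} Fix $j$. Since $|g_{lt}|\le1/2$, the weights in (\ref{signs}) are positive. Put
\[
\Phi_t=\sum_l(\pi_{lt}^++\pi_{lt}^-),\qquad\theta_t=(\pi_{t-1}^+-\pi_{t-1}^-)/\Phi_{t-1}.
\]
The vector $\theta_t$ is known at time $t-1$, and $\|\theta_t\|_1\le1$. The choice of $\xi_{jt}$ gives
\[
\Phi_t/\Phi_{t-1}=1+\theta_t^\top g_t=1+\big(\alpha\gamma\theta_{jt}-|\theta_t^\top u_t|\big)/4 .
\]
If $X$ has mean zero and $a$ is a constant, then $|a|\le E|a+X|$, so $E|a+X|\ge E|X|/2$. Apply this conditionally to the linear part of $\theta_t^\top u_t$ in (\ref{taylor}). The lower bound on $E|v^\top\ve_t^*|$ yields
\[
E_{t-1}|\theta_t^\top u_t|\ge\alpha\gamma|\theta_{jt}|\{1-\tanh^2(\gamma m_{jt})\}-L\gamma^2 .
\]
As $\tanh^2(\gamma m_{jt})\le Lq_{jt}$, we obtain $E_{t-1}\Phi_t\le\Phi_{t-1}\exp\{L(\gamma^2+q_{jt})\}$. Thus
\[
\Phi_t\exp\Big\{-L\sum_{s=1}^t(\gamma^2+q_{js})\Big\}
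\]
is a nonnegative supermartingale starting at $2p$. Its value at time $n$ exceeds $e^{n\gamma^2}$ with probability at most $2pe^{-n\gamma^2}$. Otherwise, (\ref{sums}) gives $\log\Phi_n\le Cn\gamma^2$.

Now $\pi_{ln}^\pm\le\Phi_n$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence $|\sum_tg_{lt}|\le\log\Phi_n+\sum_tg_{lt}^2$. Using $g_{lt}^2\le\gamma^2+u_{lt}^2$ and (\ref{sums}), we get
\begin{equation}\label{balance}
\Big\|\sum_{t=1}^n\xi_{jt}u_t-n\alpha\gamma e_j\Big\|_\infty\le Cn\gamma^2 .
\end{equation}

\emph{Estimation error.} Decompose
\begin{align*}
n\alpha\gamma(\hat a_{ij}-a_{ij})={}&\sum_{t=1}^n\xi_{jt}(u_{i,t+1}-E_tu_{i,t+1})+\sum_{t=1}^n\xi_{jt}(E_tu_{i,t+1}-a_i^\top u_t)\\
&+a_i^\top\Big(\sum_{t=1}^n\xi_{jt}u_t-n\alpha\gamma e_j\Big)=U_1+U_2+U_3 .
\end{align*}
By (\ref{balance}), $|U_3|\le Cn\gamma^2$. The inequalities $|\tanh z|\le1$ and $|\tanh z-z|\le z^2$ give
\[
|\tanh(\gamma a_i^\top y_t)-a_i^\top u_t|\le(1+L)q_{i,t+1}.
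\]
With (\ref{taylor}) and (\ref{sums}), this shows that $|U_2|\le Cn\gamma^2$.

The term $U_1$ is a sum of martingale differences bounded by 2. Their conditional variances are at most $L\gamma^2$, because $\tanh$ is 1-Lipschitz. From $e^z\le1+z+z^2$ for $|z|\le1$, we get $Ee^{\pm U_1/2}\le e^{Ln\gamma^2/4}$. So $|U_1|\le(2+L/2)n\gamma^2$ outside an event of probability $2e^{-n\gamma^2}$.

Over all $i$ and $j$, the exceptional probabilities add up to at most $(2p+4p^2)e^{-n\gamma^2}\le5p^2e^{-n\gamma^2}$. Dividing by $n\alpha\gamma$ proves (\ref{event}). \qqed

\noindent\textbf{Proof of Theorem \ref{oracle}.}
We work on the event (\ref{event}). For $x\in\cX_i$, the residual $R_i(x,\lambda)$ differs from the quantity $\omega$ of Lemma \ref{stab} by at most $2C_1\gamma$. In particular,
\[
R_i(b_i,\lambda)\le2C_1\gamma+|\lambda-\lambda_i| .
\]
Some grid point is within $\gamma$ of $\lambda_i$. The minimizer in step 3 therefore has $\omega\le(4C_1+1)\gamma$, and Lemma \ref{stab} gives $|\hat\lambda_i-\lambda_i|\le K^2(4C_1+1)\gamma$. Set
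\[
C_2=2C_1+K^2(4C_1+1).
\]
Then $b_i\in\cF_i$. Moreover, $h_j$ lies between two constant multiples of $\min(1,\gamma/\delta_{ij})$.

Every $x\in\cF_i$ has $\omega\le C\gamma$ at $\lambda=\hat\lambda_i$, and $|x_j-b_{ij}|\le2$. By Lemma \ref{stab} with $q=2$, there is a constant $C_3\ge1$ such that
\begin{equation}\label{cap}
\|x-b_i\|_2^2\le C_3\sum_j\min\{(x_j-b_{ij})^2,h_j^2\}\qquad\text{for all }x\in\cF_i .
\end{equation}
Set $M=16C_3$, and write
\[
\mathcal I=\sum_j\min(b_{ij}^2,h_j^2),\qquad d=x^{(m)}-b_i,\qquad J=\{j:|x_j^{(m)}|\le Mh_j\}.
\]
We have $\min(z^2,h^2)\le H_h(z)\le\min(z^2,2h|z|)$. Since $b_i$ is feasible in (\ref{iter}), inequality (\ref{cap}) implies
\begin{align*}
\|x^{(m+1)}-b_i\|_2^2&\le2C_3\Big[\mathcal I+\sum_j\min\{(x_j^{(m+1)})^2,h_j^2\}\Big]\\
&\le2C_3\Big[\mathcal I+\sum_{j\notin J}h_j^2+\sum_{j\in J}H_{h_j}(b_{ij})\Big].
\end{align*}
There are four cases.
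\begin{itemize}
\item If $j\notin J$ and $|b_{ij}|\ge h_j$, then $h_j^2=\min(b_{ij}^2,h_j^2)$.
\item If $j\notin J$ and $|b_{ij}|<h_j$, then $|d_j|\ge(M-1)h_j$, so $h_j^2\le4d_j^2/M$.
\item If $j\in J$ and $|b_{ij}|\le2Mh_j$, then $H_{h_j}(b_{ij})\le4M\min(b_{ij}^2,h_j^2)$.
\item If $j\in J$ and $|b_{ij}|>2Mh_j$, then $|d_j|\ge|b_{ij}|/2\ge Mh_j$, so $H_{h_j}(b_{ij})\le4d_j^2/M$.
\end{itemize}
Consequently,
\[
\|x^{(m+1)}-b_i\|_2^2\le2C_3(1+4M)\,\mathcal I+\tfrac12\|x^{(m)}-b_i\|_2^2 .
\]
The initial error is at most one. After $\lceil2\log_2(2/\gamma)\rceil$ iterations, the squared error is at most $C\mathcal I+\gamma^2$, which gives (\ref{orac}). \qqed

\noindent\textbf{Proof of Theorem \ref{upper}.}
Both losses are at most 4, and $\gamma_T$ has the same order as $\tau$. We may therefore assume $\gamma=\gamma_T<1$. Conditionally on $\Lambda$, the bounds (\ref{orac}) then fail with probability at most $5/(p\vee T)\le C\tau$. This proves the first claim. By A5,
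\[
E\min\Big\{b_{ij}^2,\frac{\gamma^2}{\delta_{ij}^2}\Big\}=\int_0^{|b_{ij}|}2z\,P(\delta_{ij}<\gamma/z)\,dz\le2F\gamma|b_{ij}| .
\]
Summing over $j\ne i$ and using $\|b_i\|_1\le r$ proves the second. \qqed

\noindent\textbf{Proof of Theorem \ref{lower}.}
We use three standard inequalities; see \cite[Chapter 2]{Tsy}.
\begin{itemize}
\item \emph{Assouad.} If neighbouring vertices of the box $\{x:x_j=\pm v_j\}$ have divergence at most $1/2$, the squared-error risk averaged over the vertices is at least $\sum_jv_j^2/4$.
\item \emph{Fano.} If $m\ge2$ laws each have divergence at most $\ell$ from a common law, the average probability of misidentifying the law is at least $1-(\ell+\log2)/\log m$.
\item \emph{Bretagnolle--Huber.} The two error probabilities of a test between $P$ and $Q$ add up to at least $e^{-\KL(P,Q)}/2$.
\end{itemize}

For (i), apply Assouad's inequality and Lemma \ref{kl} with $v_j=\min\{|x_j^*|,1/(4\sqrt T\delta_{1j})\}$. For (iv), apply Fano's inequality, noting that $\KL(P_{\beta e_j},P_0)\le2T\beta^2\Delta^2$.

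For (ii), note that $P(\delta_{1j}\le z\mid\lambda_1)\ge z$ for $0\le z\le1$ and $j\ge2$. On the event $\delta_{12}\le1/(2\sqrt T)$, the laws with $x=\pm e_2/2$ have divergence at most $1/2$. Their average conditional risk is then at least $1/16$. Integrating over $\Lambda$ proves the first bound. It also proves the second when $p$ is below any given absolute constant, so we may take $p$ large.

Draw $j$ uniformly from $\{2,\dots,p\}$, independently of $\Lambda$, and set $x=e_j/2$. Let $\mathcal R=\{l\ge2:\delta_{1l}\le\tau/2\}$. Given $\lambda_1$, the size of $\mathcal R$ is binomial with mean at least $(p-1)\tau/2$. Since $T\le p$, we have $\tau\ge\sqrt{\log p/p}$. By Chebyshev's inequality, with probability at least $1/2$,
\[
|\mathcal R|\ge(p-1)\tau/4\ge\sqrt p .
\]
Fix such a $\Lambda$. The event $j\in\mathcal R$ has probability at least $\tau/4$, and given this event $j$ is uniform on $\mathcal R$. For $l\in\mathcal R$, Lemma \ref{kl} gives $\KL(P_{e_l/2},P_0)\le T\tau^2/8\le(\log p)/8$. By Fano's inequality, the vector $e_l/2$, $l\in\mathcal R$, nearest to $\hat b_1$ is the wrong one with probability at least $1/2$. In that case $\|\hat b_1-x\|_2^2\ge1/8$. The average risk is therefore at least $\tau/128$.

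For (iii), the coordinates are independent Gaussian AR(1) series. Two such series with coefficients $\lambda,\lambda'\in[-1/2,1/2]$ have divergence at most $CT(\lambda-\lambda')^2$. Take $z=c\tau\le1/6$, with $c$ so small that $9CTz^2\le\log p$. Apply the Bretagnolle--Huber inequality to $\lambda$ and $\lambda+3z$, and integrate over $\lambda\in[-1/2,0]$. Under the uniform prior, every estimator based on one series has error greater than $z$ with probability at least $1/(8p)$.

The posterior law of $\Lambda$ is a product whose factors depend on independent series. Hence the largest attainable probability that all $p$ errors are at most $z$ is the product of the largest attainable probabilities for single series. It is at most $\{1-1/(8p)\}^p\le e^{-1/8}$, which proves (iii). \qqed

\noindent\textbf{Proof of Theorem \ref{exact}.}
(i) On the event (\ref{event}), we have $b_i\in\cF_i$ and, for $c$ small, $\max_l|\hat\lambda_l-\lambda_l|\le\Delta/8$. By (\ref{sep}), $b_i$ itself is an admissible choice of $x$. For any admissible $x$, the difference $x-b_i$ is supported where $|\hat\lambda_i-\hat\lambda_j|\ge\Delta/2$, and there $\delta_{ij}\ge\Delta/4$. Lemma \ref{stab} with $q=\infty$ gives $\|x-b_i\|_\infty\le C\gamma/\Delta<\beta/2$. Hence $\hat J_i=J_i$.

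(ii) Since $\gamma_T\to0$, part (i) shows that all the neighbour sets are correct with probability tending to one. On that event $\hat V_i$ equals its population version $V_i$, which has at most $(1+1/\beta)^k$ elements. For $x\in\cX_i$ supported on $J_i$, put
\[
d=x-b_i,\qquad D=\|d\|_1+|\lambda-\lambda_i|,\qquad\mu_j(x,\lambda)=(e_i-x)^\top(A-\lambda I)e_j .
\]
Lemma \ref{stab} with $q=1$ and (\ref{sep}) give $\max_j|\mu_j|\ge c_0D$. The constant $c_0>0$ depends on $\beta$ and $\Delta$, but not on $k$.

Let $k\ge1$ and $j\notin V_i$. Then $\mu_j=-d^\top Ae_j$, and every path from $J_i$ to $j$ has at least $k$ links. Since $|A|\le N(I+|B|)\le2N$, we get $|\mu_j|\le2r^kD/(1-r)$. Choose $k$ with $2r^k/(1-r)<c_0$. Then
\begin{equation}\label{local}
\max_{j\in V_i}|\mu_j(x,\lambda)|\ge c_0D .
\end{equation}

Let $\hat\mu_j(x,\lambda)$ be the expression inside the absolute value in (\ref{refit}). We have $E|y_{lt}-u_{lt}/\gamma|\le\gamma Ey_{lt}^2\le C\gamma$. With (\ref{balance}) and (\ref{event}), this shows that for the boundedly many $l,j\in V_i$,
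\[
\frac1{n\alpha}\sum_t\xi_{jt}y_{lt}=\mathbf 1\{l=j\}+o_p(1),\qquad\frac1{n\alpha}\sum_t\xi_{jt}y_{l,t+1}=a_{lj}+o_p(1).
\]
So $\hat\mu_j-\mu_j$ has Lipschitz constant $o_p(1)$ on the set over which (\ref{refit}) is minimized. At the true value, $\mu_j=0$ and
\[
\hat\mu_j(b_i,\lambda_i)=\frac1{n\alpha}\sum_t\xi_{jt}\ve_{i,t+1},
\]
which has mean zero and variance at most $\sigma^2/(n\alpha^2)$. At the minimizer, (\ref{local}) therefore gives
\[
c_0D\le2\max_{j\in V_i}|\hat\mu_j(b_i,\lambda_i)|+o_p(1)D ,
\]
and so $D=O_p(T^{-1/2})$. \qqed

\noindent\textbf{Proof of Theorem \ref{general}.}
As in the proof of Theorem \ref{upper}, we may assume $\gamma<1$ and work on the event (\ref{event}). Any $x\in\cC(\lambda,k)$ can be written as $x=\sum_mz_ms_m$ with $z=G^\top x$. From $AG=G\Lambda$ we get
\begin{equation}\label{box}
\|z\|_1\le K^2,\qquad|z_m|\,|\lambda_m-\lambda|\le K(k+KC_1)\gamma .
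\end{equation}
Conversely, $\pm s_l\in\cC(\lambda,k)$ whenever $KC_1\gamma+|\lambda_l-\lambda|\le k\gamma$. Set
\[
\epsilon=\frac1{3K^3},\qquad k_1=KC_1+1,\qquad k_2=\frac{K(k_1+KC_1)}\epsilon,\qquad k_3=KC_1+k_2 .
\]
Say that an accepted pair $(j,\lambda)$, and its candidate, are \emph{attached} to row $l$ if $|s_{lj}|\ge\epsilon$ and $|\lambda_l-\lambda|\le k_2\gamma$. At most $C$ pairs are attached to any one row.

\emph{Every row has an attached pair.} Since $1=\|s_l\|_2^2\le K\|s_l\|_\infty$, some $j$ has $|s_{lj}|\ge1/K$. Together with a grid point within $\gamma$ of $\lambda_l$, it forms an accepted pair attached to $l$.

\emph{Every accepted pair is attached to a row.} Take $x\in\cC(\lambda,k_1)$ with $x_j=\sum_mz_ms_{mj}\ge1/K$. The terms with $|z_m|<\epsilon$ or $|s_{mj}|<\epsilon$ contribute at most $\epsilon(K+K^2)<1/K$. So some $l$ has $|z_l|\ge\epsilon$ and $|s_{lj}|\ge\epsilon$, and (\ref{box}) gives $|\lambda_l-\lambda|\le k_2\gamma$.

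\emph{Accuracy of a candidate.} Let $x$ be the candidate of a pair $(j,\lambda)$ attached to $l$, and change the sign of $s_l$ if necessary so that $s_{lj}>0$. Write $x=z_ls_l+v$, where $v=\sum_{m\ne l}z_ms_m$. By (\ref{box}), $|z_m|\le C\min(1,\gamma/\delta_{lm})$. Since $s_l\in\cC(\lambda,k_3)$, maximality gives $x_j\ge s_{lj}$, and hence $1-z_l\le|v_j|/\epsilon$. Using $\|x\|_2\le1$ and $s_{lj}\ge\epsilon$, we obtain
\[
\|x-s_l\|_2^2\le2(1-z_l)-2v^\top s_l\le C|s_l|^\top|v|\le C_4D_l
\]
for a constant $C_4$, where
\[
D_l=\sum_{m\ne l}|s_l|^\top|s_m|\,\min(1,\gamma/\delta_{lm}).
\]

\emph{Pruning.} Call row $l$ good if $C_4D_l\le(8K)^{-2}$. The number $\nu$ of other rows is at most $C\sum_lD_l$, and at most $C\nu$ candidates are attached to them. Since $G$ has norm at most $K$ on $\ell_2$, distinct rows satisfy $d_\pm(s_l,s_m)\ge\sqrt2/K$. The closed $d_\pm$-balls of radius $5/(8K)$ around the rows are therefore disjoint.

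The candidates attached to a good row lie within $1/(8K)$ of it. So at most one of them is retained, and the ball around that row contains some retained candidate. That candidate is attached either to this row or to a row that is not good. It follows that all but $C\nu$ rows are good and have their own retained attached candidate, and that at most $p+C\nu$ candidates are retained. Truncating the list destroys at most $C\nu$ of these matches. Complete the matching arbitrarily, at a cost of at most 4 for each remaining row. The total squared distance is at most $C\sum_lD_l$.

Finally, $\sum_m|s_l|^\top|s_m|\le K^2$, and A5 gives
\[
E\min(1,\gamma/\delta_{lm})\le\int_0^1\min(1,F\gamma/z)\,dz\le C\gamma\log(2/\gamma).
\]
Hence $ED_l\le C\tau\log(2/\tau)$ for every $l$, which proves the theorem. \qqed

\end{document}
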